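# THE CONTROLLABILITY TIME OF A CONVEX PROCESS: AN ANOMALOUS EXPONENT FROM DIMENSION THREE ON

Claude

*Autonomous unpublished manuscript*

*A controllable closed convex process $F$ on $\mathbb R^n$ has a finite controllability time $\tau(F)$. It also lies at a positive distance $\rho(F)$, in the truncated Pompeiu–Hausdorff metric, from the uncontrollable processes. For fixed $n\ge2$, we study the infimum $\alpha_n$ of the exponents $\alpha$ for which $\tau(F)\rho(F)^\alpha$ is uniformly bounded. For linear systems with inputs in a closed convex cone, the corresponding exponent is $1$. For general convex processes we prove that $\alpha_n=2/\kappa_n$, where $\kappa_n$ is the growth exponent of an extremal problem on matrices of rank at most $n$. We deduce that $\alpha_2=1$, that $1<\alpha_n<2$ for $n\ge3$, and that $\alpha_n\to2$. The proof uses an exact formula for $\rho(F)$, which answers a question of Henrion and Seeger.*

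**Keywords** Controllability time; Convex processes; Distance to uncontrollability; Low-rank matrices.

**AMS Subject Classification** 34A60; 47H04; 52A20; 93B05.

## 1. INTRODUCTION

Fix $n\ge 2$. A map $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is a closed convex process if its graph $\operatorname{gr}F$ is a closed convex cone. It is strict if all its values are nonempty, and its norm is $\|F\|=\sup_{\|x\|\le1}\operatorname{dist}[0,F(x)]$. We write $\mathscr F_n$ for the set of closed convex processes on $\mathbb R^n$.

Let $R_T(F)$ be the set of endpoints $x(T)$ of the absolutely continuous solutions of
$$\dot x(t)\in F(x(t))\quad\text{a.e. on }[0,T],\qquad x(0)=0 .$$
These sets are convex cones that increase with $T$. As in [3], the horizon is free: $F$ is *controllable* if $R_T(F)=\mathbb R^n$ for some $T$. Its *controllability time* is
$$\tau(F)=\inf\{T>0\mid R_T(F)=\mathbb R^n\}.$$

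Henrion and Seeger [11] equip $\mathscr F_n$ with the metric
$$\delta(F,G)=\operatorname{haus}[\operatorname{gr}F\cap\mathbb B,\ \operatorname{gr}G\cap\mathbb B],$$
where $\mathbb B$ is the closed unit ball. From a uniform boundedness principle for norms, they deduce that the controllable processes form an open set. They propose
$$\rho(F)=\inf\{\delta(F,G)\mid G\in\mathscr F_n\text{ is uncontrollable}\}$$
as a degree of controllability, and leave its evaluation open.

This coefficient is static, and one would like to know what it says about trajectories. We therefore ask:
$$\begin{cases}\text{in a given dimension, how fast can }\tau(F)\text{ grow}\\ \text{as }\rho(F)\text{ goes to zero?}\end{cases}$$
The quantity to be studied is
$$\alpha_n=\inf\Big\{\alpha\ge0\ \Big|\ \sup_{F\in\mathscr F_n\text{ controllable}}\tau(F)\rho(F)^\alpha<\infty\Big\}.$$

A slowly rotating oscillator suggests the value $1$. This guess is correct for linear systems with conic inputs (Section 3), but it fails for convex processes as soon as $n=3$. The true exponent is governed by a problem with no dynamics in it.

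**Definition 1.1.** For $N\ge2$, let $K_n(N)$ be the infimum of $\max_{i,j}|M_{ij}|$ over the real $N\times N$ matrices $M$ of rank at most $n$ such that
$$(\lambda_j-\lambda_i)M_{ij}\ge1\qquad\forall\, i\ne j \tag{1.1}$$
for some numbers $0\le\lambda_1<\dots<\lambda_N\le1$. Set
$$\kappa_n=\liminf_{N\to\infty}\frac{\log K_n(N)}{\log N}.$$

**Theorem 1.2.** *For every $n\ge2$ one has $\alpha_n=2/\kappa_n$. The exponent is unchanged if only processes with polyhedral graph and norm at most $2\sqrt n$ are considered. Furthermore,*

(a) $\alpha_2=1$;

(b) $800/799\le\alpha_n\le 2n/(n+2)$ *for all* $n\ge3$;

(c) $\alpha_n\ge2-Cn^{-1/3}$, *where $C$ is an absolute constant.*

We do not determine the numerical value of $\kappa_n$ for $n\geq3$, and the constant $800/799$ has not been optimized.

The qualitative theory of controllability in this setting is due to Brammer [5] and to Aubin, Frankowska, and Olech [3]. Robustness is treated in [11, 13]. Distances to uncontrollability under matrix perturbations are computed by Eising [9] and, for conic inputs, by Henrion, Lewis, and Seeger [10]. For quantum systems, Burgarth, Borggaard, and Zimborás [6] bound the control time from below by the reciprocal of such a distance. We have found no published upper bound for $\tau$ in terms of $\rho$.

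Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

## 2. HOW FAR IS A PROCESS FROM BEING UNCONTROLLABLE?

### 2.1. Dual Arcs and Obstructions

For closed convex cones $Q,Q'$, let $Q^+$ be the positive dual cone of $Q$, and put
$$\operatorname{ex}(Q,Q')=\max_{z\in Q\cap\mathbb B}\operatorname{dist}[z,Q']=\max\{-\langle k,z\rangle\mid z\in Q\cap\mathbb B,\ k\in Q'^+\cap\mathbb B\}. \tag{2.1}$$
The truncated distance between $Q$ and $Q'$ is the larger of $\operatorname{ex}(Q,Q')$ and $\operatorname{ex}(Q',Q)$. By (2.1), $\operatorname{ex}(Q,Q')=\operatorname{ex}(Q'^+,Q^+)$, so duality is an isometry, as observed by Walkup and Wets [14]. In particular,
$$F\mapsto\Gamma_F=\{(q,p)\mid\langle p,x\rangle+\langle q,y\rangle\ge0\ \ \forall(x,y)\in\operatorname{gr}F\}$$
is an isometry from $\mathscr F_n$ onto the set of closed convex cones in $\mathbb R^{2n}$. By separation, $F$ is strict if and only if $\Gamma_F$ contains no nonzero vector $(0,p)$.

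A *dual arc* on $[0,T]$ is an absolutely continuous function $q$ with $(q,\dot q)\in\Gamma_F$ a.e. and $q(T)\ne0$. Since $\langle q,x\rangle$ is nondecreasing along every trajectory $x$, one has $q(T)\in R_T(F)^+$. We use three known facts about a strict $F\in\mathscr F_n$.

- **(D1)** $R_T(F)\neq\mathbb R^n$ if and only if there is a dual arc on $[0,T]$ (see [3]).
- **(D2)** $F$ is controllable if and only if $\bigcup_kF^k(0)$ spans $\mathbb R^n$ and $\Gamma_F$ contains no vector $(q,\lambda q)$ with $q\ne0$, $\lambda\in\mathbb R$ (see [3]).
- **(D3)** $\|F\|=\sup\{\|p\|\mid(q,p)\in\Gamma_F,\ \|q\|\le1\}$ (see [4]).

We call *obstruction* a cone of either of the following types:

- a ray $\mathbb R_+(w\cos\theta,w\sin\theta)$, with $w\in\mathbb R^n$, $\|w\|=1$, and $\theta\in\mathbb R$;
- a two-dimensional subspace of $W\times W$, where $W$ is a two-dimensional subspace of $\mathbb R^n$.

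An *invariant graph* is a subspace $\{(w,Bw)\mid w\in W\}$, where $W\ne\{0\}$ is a subspace and $B:W\to W$ is linear. Since $B$ has an invariant line or plane, every invariant graph contains an obstruction.

**Lemma 2.1.** *A process $F\in\mathscr F_n$ is uncontrollable if and only if $\Gamma_F$ contains an obstruction.*

*Proof.* If $F$ is not strict, then $\Gamma_F$ contains a ray $\mathbb R_+(0,p)$ and all trajectories stay in a half-space. So assume that $F$ is strict.

An obstruction in $\Gamma_F$ is then a ray through some $(w,\lambda w)$, or an invariant graph. It yields dual arcs $e^{\lambda(t-T)}w$ or $e^{(t-T)B}w$ with the same endpoint $w$ for every $T$. Hence $F$ is uncontrollable.

Conversely, let $F$ be uncontrollable. By (D2), we may assume that the convex cone $P=\bigcup_kF^k(0)$ spans a proper subspace $S=P-P$. For $x_1,x_2\in P$,
$$F(x_1-x_2)+F(x_2)\subset F(x_1)\subset P,\qquad\emptyset\ne F(x_2)\subset P .$$
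Thus $F(S)\subset S$. Let $\Pi$ be the orthogonal projection onto $W=S^\perp$. The convex cone $\{(\Pi x,\Pi y)\mid(x,y)\in\operatorname{gr}F\}$ has domain $W$ and contains no nonzero vector $(0,v)$. It is therefore the graph of a linear map $B:W\to W$. It follows that $(w,-B^Tw)\in\Gamma_F$ for all $w\in W$. □

### 2.2. A Formula for the Distance

**Theorem 2.2.** *For every $F\in\mathscr F_n$,*
$$\rho(F)=\min_L\operatorname{ex}(L,\Gamma_F)=\min_L\,\max\{\langle z,k\rangle\mid z\in L\cap\mathbb B,\ k\in\operatorname{gr}F\cap\mathbb B\}, \tag{2.2}$$
*where $L$ runs over the obstructions. A nearest uncontrollable process exists. In particular, $\rho(F)>0$ if and only if $F$ is controllable.*

*Proof.* The obstructions form a compact family that is preserved by $(q,p)\mapsto-(p,q)$. Hence both minima exist, and they agree by (2.1). Lemma 2.1 gives $\rho(F)\ge\min_L\operatorname{ex}(L,\Gamma_F)$.

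Fix $L$ and put $d=\operatorname{ex}(L,\Gamma_F)$. It remains to find a closed convex cone that contains $L$ and lies within distance $d$ of $\Gamma_F$. If $d=1$, take $L$ itself. Suppose that $d<1$.

If $L$ is a ray, it makes an angle $\arcsin d$ with some ray of $\Gamma_F$. Apply to $\Gamma_F$ the plane rotation that carries the second ray to $L$. No vector turns by more than $\arcsin d$, so the rotated cone is as required.

If $L$ is a plane, then $\operatorname{ex}(\Gamma_F^+,L^\perp)=d$. Each nonzero vector of $\Gamma_F^+$ thus makes an angle at most $\arcsin d$ with its projection onto $L^\perp$. The projection $Q$ of $\Gamma_F^+$ is consequently a closed convex cone within distance $d$ of $\Gamma_F^+$. Its dual $Q^+$ contains $L$ and lies within distance $d$ of $\Gamma_F$. □

**Corollary 2.3.** *Let $\rho(F)\ge\varepsilon>0$. For all $(q,p)\in\Gamma_F$ and $\mu\in\mathbb R$,*
$$\|p\|\le\|q\|/\varepsilon,\qquad\|p-\mu q\|\ge\varepsilon\sqrt{1+\mu^2}\,\|q\|. \tag{2.3}$$
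*Moreover, given $a\in\mathbb R^n$ and $\mu\in\mathbb R$, there is a vector $b$ with $\|b\|\le\|a\|$ and*
$$\langle b,p-\mu q\rangle\ge\varepsilon\sqrt{1+\mu^2}\,\langle a,q\rangle\qquad\forall(q,p)\in\Gamma_F. \tag{2.4}$$

*Proof.* The subspaces $\{0\}\times\mathbb R^n$ and $\{(w,\mu w)\mid w\in\mathbb R^n\}$ are unions of obstruction rays. By (2.2), each makes an angle at least $\arcsin\varepsilon$ with every ray of $\Gamma_F$. The distances from $(q,p)$ to these subspaces are $\|q\|$ and $\|p-\mu q\|/\sqrt{1+\mu^2}$, which gives (2.3). For (2.4), apply the minimax theorem to the difference of the two sides, with $\|b\|\le\|a\|$ and $(q,p)\in\Gamma_F\cap\mathbb B$. □

In particular, a dual arc of such a process never vanishes, and $\log\|q\|$ is $(1/\varepsilon)$-Lipschitz.

## 3. LINEAR SYSTEMS WITH CONIC INPUTS

Let $F(x)=Ax+P$, where $P$ is a closed convex cone. Then $\Gamma_F=\{(q,-A^Tq)\mid q\in P^+\}$.

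**Example 3.1.** In the plane, let $A$ be $\omega$ times the rotation by $\pi/2$, with $0<\omega\le1$, and let $P$ be a ray. Dual arcs rotate inside a half-plane, so $\tau(F)=\pi/\omega$. Formula (2.2) gives $\rho(F)=\omega/\sqrt{1+\omega^2}$. Adding freely controlled coordinates changes neither number.

**Proposition 3.2.** *If $F(x)=Ax+P$ is controllable on $\mathbb R^n$, then $\tau(F)\rho(F)\le\pi n^2$.*

*Proof.* Put $\varepsilon=\rho(F)$ and $B=-A^T$. If the claim fails, there is a nonzero solution $q(t)=e^{tB}q_0$ that stays in $P^+$ on an interval of length $\pi n^2/\varepsilon$.

Suppose that the minimal polynomial of $q_0$ with respect to $B$ has a root $\sigma+i\omega$ with $\omega\ge\varepsilon/n$. Replace $q$ by
$$q(t)+e^{-\sigma\pi/\omega}q(t+\pi/\omega).$$
This solution stays in $P^+$ on an interval that is shorter by at most $\pi n/\varepsilon$. It is nonzero: otherwise $\pm q(t)\in P^+$ on an interval, and the span of these values would give an invariant graph in $\Gamma_F$. The degree of the minimal polynomial drops by at least two, because $1+e^{(s-\sigma)\pi/\omega}$ vanishes at $s=\sigma\pm i\omega$.

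After at most $n/2$ steps we have a dual arc on an interval $I$ of length $\pi n/\varepsilon$, and all the roots satisfy $|\omega|<\varepsilon/n$. Each quadratic factor $(d/dt-\sigma)^2+\omega^2$ then has a positive solution on $I$, so it is a product of two real first-order operators (cf. [7]). By Rolle's theorem, every function $\langle a,q\rangle$ that is not identically zero has at most $n-1$ zeros in $I$.

Crofton's formula now bounds the length of the spherical curve $q/\|q\|$ by $\pi(n-1)$. Its speed is $\min_\mu\|\dot q-\mu q\|/\|q\|\ge\varepsilon$, so its length is at least $\pi n$. This is a contradiction. □

## 4. MATRICES OF LOW RANK

The function $K_n(N)$ is nonincreasing in $n$, and (1.1) forces $K_n(N)\ge N-1$. The choice $\lambda_j=j/N$, $M_{ij}=N(j-i)$ gives $K_2(N)\le N^2$. Hence $1\le\kappa_n\le2$.

We shall use Auerbach's argument several times. A compact set in $\mathbb R^d$ that is not reduced to the origin contains at most $d$ vectors of which all its elements are combinations with coefficients in $[-1,1]$. It suffices to choose a basis of its span with maximal volume and to apply Cramer's rule. We call such a family a *volume basis*.

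### 4.1. A Normal Form and a Lower Bound

Let $\Delta$ be the simplex of nonnegative vectors in $\mathbb R^n$ whose coordinates sum to one.

**Lemma 4.1.** *Let $N$ be large and $K=K_n(N)$. There are an integer $G\ge cN$ and data $\lambda_j\in[0,2]$, $x_j\in\Delta$, $b_j\in[-1,1]^n$, for $1\le j\le9G$, such that*
$$\lambda_{j+1}-\lambda_j\ge1/N,\qquad\lambda_{9g}-\lambda_{9g-8}\le C_0/N\quad(1\le g\le G), \tag{4.1}$$
$$(\lambda_j-\lambda_i)\langle b_i,x_j\rangle\ge c/K\qquad\forall\,i\ne j. \tag{4.2}$$
*The constant $C_0$ depends only on $n$.*

*Proof.* Take $M$ as in Definition 1.1, with entries bounded by $2K$. Replacing $\lambda_j$ by $\lambda_j+j/N$ preserves (1.1).

Let the rows $i_1,\dots,i_r$, with $r\le n$, be a volume basis of the rows of $M$. Removing these indices leaves a run of at least $(N-n)/(n+1)$ consecutive indices $j$, on which each $M_{i_kj}$ has constant sign. On this run, let $x_j$ be the vector $(|M_{i_kj}|)_k$, padded with zeros and normalized to lie in $\Delta$. Then $M_{ij}=s_j\langle b_i,x_j\rangle$ with $b_i\in[-1,1]^n$ and $0<s_j\le2nK$. This gives (4.2).

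Cut the run into blocks of nine indices. For a suitable $C_0$, the numbers $\lambda_j$ vary by at most $C_0/N$ in at least half of the blocks. Keep those blocks and renumber. □

**Proposition 4.2.** *One has $\kappa_n\ge1+2/n$. In particular, $\kappa_2=2$.*

*Proof.* We use a volume argument of the kind introduced by Dudley [8]. Put $y_g=x_{9g}$ and work in the affine hull of $\Delta$, which has dimension $n-1$. By (4.1) and (4.2), the vector $b_{9g-1}$ is at least $cN/K$ on $y_g$ and is negative on $y_{g'}$ for $g'<g$. So, for $g\ge2$, there is a unit vector $u_g$ parallel to $\Delta$ with
$$\langle u_g,y_g-y_{g'}\rangle\ge\gamma:=cN/K\qquad\forall\,g'<g .$$
We may take $\gamma\le1$.

Let $D_g(y)=\min_{g'\le g}\|y-y_{g'}\|$. If $y=y_g+ru_g+v$ with $1\le r\le2$, $v\perp u_g$, and $\|v\|^2\le\gamma$, then
$$D_{g-1}(y)\ge r+\gamma,\qquad D_g(y)\le r+\gamma/2 .$$
These points fill a volume $c\gamma^{(n-2)/2}$ of a fixed ball. Since $D_g\le D_{g-1}$ everywhere, the integral of $D_g$ over that ball drops by at least $c\gamma^{n/2}$ at each step. Hence $N\gamma^{n/2}\le C$, that is, $K\ge cN^{1+2/n}$. □

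### 4.2. Rank Three

The next construction is related to the rough vertical curves of the Heisenberg group studied by Kozhevnikov [12] and by Antonelli and Young [2]. The latter authors found such curves of Hausdorff dimension greater than two. We need a quantitative version with prescribed signs, and we prove it directly.

**Proposition 4.3.** *One has $\kappa_3\le2-1/400$.*

*Proof.* Let $\theta=399/400$ and $a_k=2^{-k\theta/2}$. Choose $m$ with $2^m\ge N$, and set
$$X(t)=\sum_{k=0}^ma_k\sin2^kt,\qquad Y(t)=\sum_{k=0}^ma_k\cos2^kt,$$
$$\Phi(s,t)=\frac{t-s}2\sum_{k=-\infty}^m2^{k(1-\theta)}-\int_s^t\big(Y(r)-Y(s)\big)\dot X(r)\,dr .$$
This kernel has the form $Z(t)-Z(s)+Y(s)(X(t)-X(s))$. Each $\Phi(s,\cdot)$ thus lies in the span of $1,X,Z$.

Let $h=t-s$ satisfy $1/N\le|h|\le1$, and put $m_k=\min\{1,2^k|h|\}$. The integral in $\Phi$ equals $\sum_{k,l}a_ka_lI_{kl}$, where
$$I_{kl}=\int_s^t(\cos2^kr-\cos2^ks)\,2^l\cos2^lr\,dr .$$
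If $2^l|h|\le1$, then $|I_{kl}|\le2m_km_l$ directly. If $2^k|h|\le1$, the same bound follows from an integration by parts. In the remaining case, explicit integration gives $|I_{kl}|\le5$ for $k\ne l$, and $|I_{kk}-2^{k-1}h|\le5/2$. Therefore
$$\Phi(s,t)=\frac h2\sum_{k\in\mathbb Z,\ 2^k|h|\le1}2^{k(1-\theta)}+R,\qquad|R|\le5\Big(\sum_ka_km_k\Big)^2 .$$

Summing two geometric series,
$$\sum_ka_km_k\le\Big(\frac1{1-2^{\theta/2-1}}+\frac1{1-2^{-\theta/2}}\Big)|h|^{\theta/2}\le7|h|^{\theta/2},$$
so $|R|\le245|h|^\theta$. The main term has the sign of $h$. Its modulus lies between $|h|^\theta/(2(2^{1-\theta}-1))$ and $2^{1-\theta}$ times this number, hence between $288|h|^\theta$ and $289|h|^\theta$. We conclude that
$$43|h|^\theta\le\operatorname{sgn}(h)\,\Phi(s,t)\le534|h|^\theta .$$
With $\lambda_j=j/N$, the matrix $M_{ij}=N^{1+\theta}\Phi(\lambda_i,\lambda_j)$ satisfies (1.1). Thus $K_3(N)\le534N^{1+\theta}$. □

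### 4.3. Large Rank

**Proposition 4.4.** *One has $\kappa_n\le1+Cn^{-1/3}$, where $C$ is an absolute constant.*

*Proof.* All constants in this proof are absolute. For each $N_0\ge2$, there is an $N_0\times N_0$ matrix $A$ of rank at most $C\log^3N_0$ such that
$$A_{ii}=0,\qquad 1/2\le\operatorname{sgn}(j-i)A_{ij}\le3/2\quad(i\ne j).$$
This is a known bound on approximate rank (cf. [1]), and we recall a proof. The function $f(t)=\pi^{-1}\sum_{k=1}^{N_0}\sin kt$ on $[-\pi,\pi]$ satisfies $\|f\|_1\le C\log N_0$ and $\int f(t)\sin(dt)\,dt=\operatorname{sgn}d$ for integers $|d|<N_0$. Draw $t_1,\dots,t_r$ independently with density $|f|/\|f\|_1$, and put
$$A_{ij}=\frac{\|f\|_1}r\sum_{l=1}^r\operatorname{sgn}f(t_l)\,\sin((j-i)t_l).$$
The rank is at most $2r$. By Hoeffding's inequality and a union bound, the required inequalities hold with positive probability for some $r\le C\log^3N_0$.

We now enlarge the matrix while adding at most two to its rank. Order the words $v,w\in\{1,\dots,N_0\}^k$ lexicographically, let $\xi=1/30$, and set
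$$\widetilde M_{vw}=\sum_{l,m}\xi^{l+m}A_{v_lw_m}-\sum_{l<m}\xi^{l+m}A_{w_lw_m}-\sum_{l>m}\xi^{l+m}A_{v_lv_m}.$$
The first sum factors through $A$. The other two depend on one word each. So $\operatorname{rank}\widetilde M\le\operatorname{rank}A+2$.

The diagonal of $\widetilde M$ is zero. If $v$ and $w$ first differ at position $p$, all terms with $\min\{l,m\}<p$ cancel or vanish. Consequently,
$$|\xi^{-2p}\widetilde M_{vw}-A_{v_pw_p}|\le3\big((1-\xi)^{-2}-1\big)<1/4 .$$
The off-diagonal entries thus have the signs required by (1.1), and their moduli lie between $900^{-k}/4$ and $1$.

With $N=N_0^k$ and equally spaced $\lambda_j$, we get $K_n(N)\le4N\cdot900^k$ whenever $n\ge C\log^3N_0+2$. Hence $\kappa_n\le1+\log900/\log N_0$. For large $n$, take $\log N_0$ of order $n^{1/3}$. The remaining $n$ are covered by $\kappa_n\le2$. □

## 5. CONVEX PROCESSES

We now pass from matrices to processes and back, without changing $n$.

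### 5.1. From Matrices to Slow Processes

The idea is to mix eigenvectors, while forbidding any one of them to carry more than a third of the weight.

**Proposition 5.1.** *For every large $N$, there is a controllable $F_N\in\mathscr F_n$ with polyhedral graph such that*
$$\|F_N\|\le2\sqrt n,\qquad\rho(F_N)\ge c/K_n(N),\qquad\tau(F_N)\ge cN^2 .$$

*Proof.* Take the data of Lemma 4.1. Let $J_g=\{9g-7,9g-5,9g-3,9g-1\}$ and $J=\bigcup_gJ_g$. Define $F_N$ by $\Gamma_{F_N}=\Gamma$, where
$$\Gamma=\Big\{\sum_{j\in J}m_j(x_j,\lambda_jx_j)\ \Big|\ 0\le m_j\le\tfrac13\sum_{k\in J}m_k\ \ \forall j\in J\Big\}.$$
This cone is polyhedral. For $(q,p)\in\Gamma$, the total weight $s=\sum m_j$ equals $\langle\mathbf 1,q\rangle$, where $\mathbf 1=(1,\dots,1)$. Moreover,
$$s/\sqrt n\le\|q\|\le s,\qquad\|p\|\le2s. \tag{5.1}$$
Hence $F_N$ is strict, and (D3) gives the bound on its norm.

*The distance.* Fix $\mu\in\mathbb R$. Let $j_-$ be the last index of $J$ with $\lambda_j\le\mu$, and $j_+$ the first one with $\lambda_j>\mu$. Put $b=b_{j_-+1}+b_{j_+-1}$, omitting a term if its index does not exist.

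By (4.2), each term of $b$ contributes a nonnegative amount to $(\lambda_j-\mu)\langle b,x_j\rangle$, for every $j\in J$. For $j>j_+$, (4.1) gives
$$(\lambda_j-\mu)\langle b,x_j\rangle\ge\frac cK\,\frac{\lambda_j-\lambda_{j_+}}{\lambda_j-\lambda_{j_+-1}}\ge\frac c{K(1+C_0)} .$$
The same bound holds for $j<j_-$. The indices $j_\pm$ carry at most two thirds of the weight, so
$$\|p-\mu q\|\ge cs/K\qquad\forall(q,p)\in\Gamma,\ \mu\in\mathbb R .$$
It follows that
$$\|p\cos\theta-q\sin\theta\|\ge cs/K\qquad\forall(q,p)\in\Gamma,\ \theta\in\mathbb R. \tag{5.2}$$
Indeed, use (5.1) when $|\cos\theta|$ is below a small constant, and take $\mu=\tan\theta$ otherwise.

Let $z$ be a unit vector with $d=\operatorname{dist}[z,\Gamma]\le1/2$. By (5.1), its projection onto $\Gamma$ has weight $s\ge1/6$. If $z=(w\cos\theta,w\sin\theta)$, then (5.2) gives $d\ge c/K$. If $\langle(\mathbf 1,0),z\rangle\le0$, then $d\ge1/(6\sqrt n)$, and every plane contains a unit vector of this kind. Theorem 2.2 now yields $\rho(F_N)\ge c/K$.

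*The time.* Choose $\eta>0$ with $e^{2\eta C_0}=4/3$, and put $L=\eta N$. Let $\varphi$ be a continuous function on $[0,GL]$ with slope $\lambda_{9g-4}$ on $I_g=[(g-1)L,gL]$. For $j\in J_g$, set
$$m_j(t)=\exp\big(\varphi(gL)+\lambda_j(t-gL)\big).$$
The function $\log m_j-\varphi$ increases to the left of $I_g$, decreases to the right of it, and has modulus at most $\eta C_0$ on $I_g$. At any time, therefore, all the weights are at most $e^{\varphi+\eta C_0}$, and four of them are at least $e^{\varphi-\eta C_0}$. No weight exceeds a third of the total.

Since $\dot m_j=\lambda_jm_j$, the function $q=\sum m_jx_j$ is a dual arc on $[0,GL]$. Hence $\tau(F_N)\ge GL\ge cN^2$. □

### 5.2. A Positive Functional Along a Dual Arc

For the converse, we first show that a large part of any long dual arc lies in a pointed cone, with an angle that is polynomial in $\rho(F)$.

**Lemma 5.2.** *There are $A\ge1$ and $\varepsilon_0>0$, depending only on $n$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\rho(F)\ge\varepsilon$, and let $q$ be a dual arc on $[0,T]$ with $T\ge6$. Then there is a vector $a$ with $\|a\|\le1$ such that $\langle a,q\rangle\ge\varepsilon^A\|q\|$ on a subinterval of length $T/3$.*

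*Proof.* Consider on $\mathbb R^{2n}$ the seminorm
$$\mathcal N(z)=\max\{|\langle k,z\rangle|\mid k\in\Gamma_F^+\cap\mathbb B\}.$$
It satisfies $\operatorname{dist}[z,\Gamma_F]\le\mathcal N(z)\le\|z\|$. By Theorem 2.2, every invariant graph contains a unit vector at which $\mathcal N\ge\varepsilon$.

Define $e_0=1$ and $e_k=n^2+2+e_0+\dots+e_{k-1}$. We claim that, for every interval $I\subset[0,T]$ of length $\varepsilon/4$ and every $t\in I$,
$$\beta:=\int_I\mathcal N(q,\dot q)\ge\varepsilon^{e_n+n}\|q(t)\|. \tag{5.3}$$

Normalize $\|q(t)\|=1$. By (2.3), $\|q-q(t)\|<1/2$ on $I$. Take a smooth $\chi\ge0$ supported in $I$, with integral one and $|\chi^{(k)}|\le C\varepsilon^{-k-1}$ for $k\le n$. The vectors $u_k=(-1)^k\int\chi^{(k)}q$, for $0\le k\le n$, satisfy
$$\|u_0\|\ge1/2,\qquad\|u_k\|\le C\varepsilon^{-n},\qquad\mathcal N(u_k,u_{k+1})\le C\varepsilon^{-n}\beta\quad(k<n).$$
The last bound holds because $(u_k,u_{k+1})=(-1)^k\int\chi^{(k)}(q,\dot q)$.

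Let $d_k$ be the distance from $u_k$ to $W_k=\operatorname{span}\{u_0,\dots,u_{k-1}\}$, with $d_0=\|u_0\|$. Suppose that $1\le k\le n$ and $d_0\cdots d_{k-1}>0$. Define $B:W_k\to W_k$ by letting $Bu_j$ be the projection of $u_{j+1}$ onto $W_k$, for $j<k$. Choose a unit vector $(w,Bw)$ with $\mathcal N(w,Bw)\ge\varepsilon$.

By Cramer's rule, the coefficients of $w$ in the basis $u_0,\dots,u_{k-1}$ are bounded by $C\varepsilon^{-n^2}/(d_0\cdots d_{k-1})$. Also, $\mathcal N(u_j,Bu_j)\le C\varepsilon^{-n}\beta+d_k$ for $j<k$. Hence
$$d_k\ge c\,\varepsilon^{n^2+1}d_0\cdots d_{k-1}-C\varepsilon^{-n}\beta .$$
If (5.3) failed and $\varepsilon_0$ were small, induction would give $d_k\ge\varepsilon^{e_k}$ for all $k\le n$. This is impossible in $\mathbb R^n$, so (5.3) holds.

Let $(a_1,a_2)$ be the sum of a volume basis of $\Gamma_F^+\cap\mathbb B$. Its norm is at most $2n$. Each member of the basis is nonnegative on $\Gamma_F$, so
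$$\mathcal N(q,\dot q)\le\langle a_1,q\rangle+\langle a_2,\dot q\rangle\quad\text{a.e.}$$
Apply (2.4) to $a_1$ with $\mu=0$, obtaining a vector $b$. Then $\|b+\varepsilon a_2\|\le4n$, and $g=\langle b+\varepsilon a_2,q\rangle$ satisfies $\dot g\ge\varepsilon\mathcal N(q,\dot q)$.

If $g(T/2)\ge0$, then (5.3) gives $g\ge\varepsilon^{e_n+n+1}\|q\|$ on $[2T/3,T]$. Otherwise $-g$ satisfies this bound on $[0,T/3]$. Divide by $4n$ and take $A=e_n+n+2$. □

### 5.3. From Slow Processes to Matrices

The factor $\varepsilon^A$ in Lemma 5.2 would ruin the exponent. We remove it by enlarging the positive functional repeatedly, and stopping at a stage where it hardly grows.

**Proposition 5.3.** *For each $\eta>0$, there is $\varepsilon_1=\varepsilon_1(n,\eta)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_1$ and $\rho(F)\ge\varepsilon$. If $F$ has a dual arc on $[0,T]$ with $T\ge1/\varepsilon$, then there is an integer $N\ge2$ such that*
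$$N\ge\varepsilon^\eta\sqrt T,\qquad K_n(N)\le\varepsilon^{-1-\eta}.$$

*Proof.* Let $q$ be the arc, and let $A$, the vector $a$, and the interval $I_*$ be given by Lemma 5.2. Put $\ell=\log(1/\varepsilon)$ and $E=(A+4)\ell$. Fix an integer $m>4(A+4)/\eta$. Throughout, $\varepsilon$ is small in terms of $n$, $\eta$, and $m$.

*Step 1: $\log\|q\|$ is almost convex.* Take $s<u<t$ in $I_*$. Let $\mu$ be the slope of the chord of $\log\|q\|$ between $s$ and $t$, and put $Q(r)=e^{-\mu r}\|q(r)\|$. Then $Q(s)=Q(t)$, and $\log Q$ is $(2/\varepsilon)$-Lipschitz.

With $b$ as in (2.4), the derivative of $e^{-\mu r}\langle b,q(r)\rangle$ is at least $\varepsilon^{A+1}Q(r)$. Thus $\varepsilon^{A+1}\int_s^tQ\le2Q(s)$. If $t-s\ge\varepsilon$, the integral is at least $\varepsilon e^{-2}Q(u)$. If $t-s<\varepsilon$, then $Q(u)\le e^2Q(s)$. In both cases $Q(u)\le\varepsilon^{-A-3}Q(s)$.

Hence the greatest convex minorant $\varphi$ of $\log\|q\|$ on $I_*$ satisfies
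$$\varphi\le\log\|q\|\le\varphi+(A+3)\ell .$$

The right derivative $\varphi'$ is monotone, with values in $[-1/\varepsilon,1/\varepsilon]$. Cover this range by at most $4\ell$ compact intervals, on each of which $\mu$ does not change sign and $S\le\sqrt{1+\mu^2}\le2S$ for some $S\ge1$. There is a compact interval $I_0\subset I_*$, of length at least $T/(12\ell)$, in whose interior $\varphi'$ stays in one of them. Call it $\Sigma_0$, and keep the corresponding $S$.

The length of $\Sigma_0$ is at most $2S$. On its closed $1/2$-neighborhood $\Sigma$, one has $\sqrt{1+\mu^2}\ge S/2$.

*Step 2: an increasing chain of positive functions.* Start from $a_0=a$. Suppose that $h_k=\langle a_k,q\rangle$ is positive on $I_k$. Consider the pairs $(\mu,b)$ with $\mu\in\Sigma$ and $\|b\|\le\|a_k\|$ for which $g=\langle b,q\rangle$ satisfies
$$\dot g-\mu g\ge\tfrac12\varepsilon S\,h_k\quad\text{a.e. on }I_k. \tag{5.4}$$
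These pairs form a compact set. For each $\mu\in\Sigma$, the admissible vectors $b$ form a convex set, which is nonempty by (2.4). Each admissible $g$ has at most one zero in $I_k$, since $e^{-\mu t}g$ is strictly increasing.

Take a volume basis $b^1,\dots,b^r$ of the set of all admissible vectors. On some compact interval $I_{k+1}\subset I_k$ of length $|I_k|/(n+1)$, none of the functions $\langle b^l,q\rangle$ changes sign. So there is $a_{k+1}$, with $\|a_{k+1}\|\le(n+1)\|a_k\|$, such that
$$h_{k+1}=\langle a_{k+1},q\rangle=h_k+\sum_l|\langle b^l,q\rangle|\quad\text{on }I_{k+1}.$$
On that interval,
$$h_{k+1}\ge h_k,\qquad h_{k+1}\ge|g|\quad\text{for every $g$ admissible in (5.4).} \tag{5.5}$$

Stop at $I=I_m$. Since $(n+1)^m\le1/\varepsilon$, we have
$$|\log h_k-\varphi|\le E\quad\text{on }I,\qquad0\le k\le m. \tag{5.6}$$
After a translation, $I=[0,D^2]$ with $D^2\ge T/(12\ell(n+1)^m)$.

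*Step 3: the columns.* Put $N_0=\lfloor D\rfloor-3$ and $\vartheta=8E/D$. Since $T\ge1/\varepsilon$, we have $\vartheta\le1/2$. For $0\le j\le N_0+1$, let $s_j=(j+1)D$ and $\lambda_j=\varphi'(s_j)$. Define
$$v_{k,j}=\min_{t\in I}\big\{\log h_k(t)-\varphi(s_j)-\lambda_j(t-s_j)+\vartheta|t-s_j|\big\}.$$
By (5.6) and the convexity of $\varphi$, these numbers lie in $[-E,E]$, and every minimizer is within $2E/\vartheta=D/4$ of $s_j$.

For each $j$, some $k<m$ satisfies $v_{k+1,j}-v_{k,j}\le2E/m$. One value of $k$ therefore serves for a set $J\subset\{1,\dots,N_0\}$ of at least $N_0/m$ indices. Fix this $k$, and write $h=h_k$, $H=h_{k+1}$.

For $j\in J$, let $t_j$ be a minimizer for $v_{k+1,j}$. Comparing the two minima gives
$$h(u)\ge e^{-2E/m}H(t_j)\exp\big(\lambda_j(u-t_j)-\vartheta|u-t_j|\big)\qquad\forall u\in I. \tag{5.7}$$

*Step 4: the rows.* Let $i\in J$. We claim that (5.4) has an admissible solution $(\mu_i,g_i)$ with
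$$\lambda_{i-1}-\vartheta\le\mu_i\le\lambda_{i+1}+\vartheta,\qquad g_i(s_i)=0 .$$
Suppose that $\mu=\lambda_{i+1}+\vartheta$ and $g(s_i)\ge0$. Integrate (5.4), using (5.6) and the tangent to $\varphi$ at $s_{i+1}$. This gives
$$g(s_{i+1})\ge\frac\varepsilon2\,e^{\varphi(s_{i+1})-E}\int_0^De^{\vartheta r}dr\ge e^{\varphi(s_{i+1})+6E}>H(s_{i+1}),$$
contrary to (5.5). So $g(s_i)<0$ for this value of $\mu$. Integrating backward to $s_{i-1}$ shows likewise that $g(s_i)>0$ when $\mu=\lambda_{i-1}-\vartheta$.

Consider the values of $\mu$ in the interval that admit some $g$ with $g(s_i)\ge0$, and those that admit some $g$ with $g(s_i)\le0$. They form two nonempty closed sets covering the interval, so these sets meet. At a common point, convexity provides $g_i$.

*Step 5: the matrix.* For $i,j\in J$, put
$$M_{ij}=\frac{g_i(t_j)}{H(t_j)},\qquad\nu_j=\lambda_{j-1}+\lambda_j+\lambda_{j+1}+2\vartheta j .$$
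The matrix $M$ has rank at most $n$, and $|M_{ij}|\le1$ by (5.5). The numbers $\nu_j$ are strictly increasing, and they lie in an interval of length $6S+16E\le22ES$.

Let $j>i$. Then $t_j-s_i\ge3D/4$, and
$$\lambda_j-\mu_i+\vartheta\le\lambda_j-\lambda_{i-1}+2\vartheta\le\nu_j-\nu_i .$$
Integrate (5.4) from $s_i$ to $t_j$ and insert (5.7). Since $(\nu_j-\nu_i)\cdot3D/4\ge1$, we obtain
$$M_{ij}\ge\frac{\varepsilon S}2e^{-2E/m}\int_0^{3D/4}e^{-(\nu_j-\nu_i)r}dr\ge\frac{\varepsilon S\,e^{-2E/m}}{4(\nu_j-\nu_i)} .$$
For $j<i$, integrate backward and use $\mu_i-\lambda_j+\vartheta\le\lambda_{i+1}-\lambda_j+2\vartheta\le\nu_i-\nu_j$. In both cases,
$$(\nu_j-\nu_i)M_{ij}\ge\tfrac14\varepsilon S\,e^{-2E/m}.$$

Rescale the $\nu_j$ to lie in $[0,1]$, and put $N=|J|$. Then
$$K_n(N)\le88E\,\varepsilon^{-1}e^{2E/m}\le88(A+4)\,\ell\,\varepsilon^{-1-\eta/2}\le\varepsilon^{-1-\eta}.$$
Finally, $N\ge N_0/m\ge\max\{2,\varepsilon^\eta\sqrt T\}$ for small $\varepsilon$. □

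### 5.4. Proof of Theorem 1.2

Fix $0<\kappa<\kappa_n$ and $\eta>0$. There is $c_\kappa>0$ such that $K_n(N)\ge c_\kappa N^\kappa$ for all $N\ge2$. Let $F$ be controllable, and put $\varepsilon=\min\{\rho(F),\varepsilon_1\}$. If $1/\varepsilon\le T<\tau(F)$, then (D1) and Proposition 5.3 give
$$c_\kappa(\varepsilon^\eta\sqrt T)^\kappa\le\varepsilon^{-1-\eta}.$$
Therefore
$$\tau(F)\le\max\big\{\varepsilon^{-1},\ c_\kappa^{-2/\kappa}\varepsilon^{-2\eta-2(1+\eta)/\kappa}\big\}.$$
Since $\rho(F)\le1$, we have $\varepsilon\ge\varepsilon_1\rho(F)$. Let $\kappa\to\kappa_n$ and $\eta\to0$, and recall that $\kappa_n\le2$. This proves $\alpha_n\le2/\kappa_n$.

Conversely, let $0\le\alpha<2/\kappa_n$. The processes of Proposition 5.1 satisfy
$$\tau(F_N)\rho(F_N)^\alpha\ge c^{1+\alpha}N^2K_n(N)^{-\alpha}. \tag{5.8}$$
The right-hand side tends to infinity along a sequence that realizes $\kappa_n$. Hence $\alpha_n=2/\kappa_n$, also within the class of polyhedral processes of norm at most $2\sqrt n$.

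Statements (a), (b), and (c) follow from Propositions 4.2, 4.3, and 4.4, together with the monotonicity of $\kappa_n$ in $n$. □

## 6. AN APPLICATION TO LOWER LIMITS

Let $\liminf F_\nu$ denote the process whose graph is the lower Painlevé–Kuratowski limit of the graphs of the $F_\nu$. By [11, Theorem 6.3], its controllability passes to $F_\nu$ for large $\nu$. We can now bound the time that these processes need. We can also show that bounded norms do not prevent the anomalous growth.

**Corollary 6.1.** *Let $n\ge2$.*

(a) *For each $\alpha>\alpha_n$, there is a constant $C_{n,\alpha}$ such that every sequence in $\mathscr F_n$ with controllable lower limit $F$ satisfies*
$$\limsup_{\nu\to\infty}\tau(F_\nu)\le C_{n,\alpha}\,\rho(F)^{-\alpha}.$$

(b) *For each $0\le\alpha<\alpha_n$, there is a sequence of controllable polyhedral processes with bounded norms that converges to a strict uncontrollable process and satisfies $\tau(F_\nu)\rho(F_\nu)^\alpha\to\infty$.*

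*Proof.* The space $(\mathscr F_n,\delta)$ is compact, and $\delta$ induces Painlevé–Kuratowski convergence (cf. [11]). The function $\rho$ is $1$-Lipschitz. By (2.2), it is also nondecreasing with respect to inclusion of graphs.

In (a), the graph of every cluster point of the sequence contains $\operatorname{gr}F$. Hence $\liminf\rho(F_\nu)\ge\rho(F)$, and Theorem 1.2 applies.

For (b), extract a convergent subsequence along which (5.8) tends to infinity. The inequality $\|p\|\le2\sqrt n\,\|q\|$ on $\Gamma_{F_N}$ passes to the limit, so the limit process is strict. Since $\tau(F_N)\to\infty$, Theorem 1.2 forces $\rho(F_N)\to0$. The limit is therefore uncontrollable. □

Three questions remain open. The first is the value of $\alpha_3$, which lies in $[800/799,\,6/5]$. The second is the order of $2-\alpha_n$, which lies between $4/(n+2)$ and $Cn^{-1/3}$. The third is whether $\tau(F)\rho(F)^{\alpha_n}$ is itself bounded. By Theorem 1.2, the first two are questions about the matrices of Definition 1.1 alone.
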